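# THE LEARNING BOUNDARY OF EVERY SYMMETRIC CHANNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact recovery of a hidden vector in $\{0,1\}^n$ has two familiar obstructions. The sample may carry too little information in total, or it may leave a coordinate uncovered. We ask what else can obstruct recovery, and we answer for every observation channel that respects the symmetries of the cube, with no restriction on arity, noise, or the size of an observation. Taken separately, the two obstructions can both miss the sample complexity by a factor of order $\ln n$. We join them in one inequality, which says that total information must pay for the coordinates that coverage leaves unresolved. Together with the two-point testing bound, this inequality is tight up to a universal constant. The sample complexity is the time that explicit scalar random walks, one for each Hamming distance $r$, need to exceed $\ln\binom nr$. When an observation carries at most $n^{o(1)}$ nats and the sample size is at most $\exp(n^{o(1)})$, that time can be replaced by a single-letter formula $\max_r \ln\binom nr/J_r$. The formula has the exact leading constant when its maximum lies at a distance $r=o(n)$. It also gives a necessary and sufficient condition for almost exact recovery to upgrade to exact recovery. The proof turns a shortage of evidence at any distance into a shortage of coordinate coverage in a shifted sample.

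## 1 INTRODUCTION

When do independent observations determine a hidden vector $\sigma\in\{0,1\}^n$? Anonymous (2026) calls the threshold the learning boundary and organizes it around two necessary conditions. The first is total information, measured by Fano's inequality on a chosen set of alternatives. The second is coverage of each coordinate by decisive evidence. That work identifies the binding condition in six families and resolves the critical window of planted $k$-SAT. It does not give a condition that is sufficient in general, so each new observation model needs its own analysis.

The same is true of the wider literature. For measurements of bounded arity, sharp thresholds are usually found by testing single flips (Abbe et al., 2014; Ahn et al., 2019; Kim & Chung, 2021). For some dense measurements, Fano's bound is sharp (Niles-Weed & Zadik, 2021). For an arbitrary family of $2^n$ hypotheses, the two-point lower bound and the Hellinger union bound differ by a factor of order $n$ (Cheng et al., 2024). App. A gives a fuller comparison.

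We determine the boundary for all channels that are equivariant under coordinate flips and permutations. This class contains every planted constraint problem with uniformly random scopes and literals. It also contains channels in which one observation depends on all $n$ coordinates and reveals any number of bits.

The quantity that decides recovery is the evidence one observation $Z$ gives against a Hamming sphere,
$$X_r=-\ln\ \operatorname*{avg}_{\tau:\ \operatorname{dist}(\tau,\sigma)=r}\sqrt{P_\tau(Z)/P_\sigma(Z)}.$$
A first-moment argument shows that the sphere is excluded once the accumulated evidence passes $\ln\binom nr$. Our contribution is the converse. It is not a second-moment calculation, since in this generality nothing is known about the correlations between alternatives. We instead follow a path from the target to a plausible alternative, find one step along which little information is spent, and apply edge isoperimetry there.

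Our results are the following.

- We prove a joint necessity principle for coverage and total information (Thm. 2.2). We also give a channel that needs order $n\ln n$ observations although both separate principles are satisfied by $O(n)$ (Prop. 4.1).
- We characterize the sample complexity of every symmetric channel up to universal constants, with no further hypothesis (Thm. 3.1).
- We find the sharp constant at all sublinear distances under a mild size condition. This yields a single-letter threshold and identifies exactly what separates exact from almost exact recovery (Thm. 3.2 and Cor. 3.3).

## 2 A Joint Information Requirement for Exact Recovery

### 2.1 Symmetric Channels

A channel is a family $(P_\sigma)_{\sigma\in\{0,1\}^n}$ of laws on a finite set $\mathcal Z$. It is *symmetric* if the group generated by coordinate flips and permutations acts on $\mathcal Z$ and $P_{g\sigma}(gz)=P_\sigma(z)$. Any channel on the cube yields a symmetric one, by drawing a uniform $g$ and revealing it together with the output on $g\sigma$. No constant below depends on $|\mathcal Z|$.

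The target $\sigma$ is uniform, and $Z_1,\dots,Z_m$ are i.i.d. from $P_\sigma$. Let $\mathrm{Succ}(m)$ be the Bayes probability of exact recovery. Conjugating an estimator by a uniform flip makes its success the same for all targets, so this is also the minimax value. The sample complexity is
$$m_{\rm rec}=\min\{m\ge1:\mathrm{Succ}(m)\ge 3/4\}.$$

Write $z\oplus x$ for the action of the flip $x\in\{0,1\}^n$, and put $p=P_0$. Then $p$ is permutation invariant and $P_\sigma(z)=p(z\oplus\sigma)$. The centred observations $Z_t\oplus\sigma$ form a vector $Y\sim p^{\otimes m}$ that is independent of $\sigma$.

For $y\in\mathcal Z^m$, the notation $y\oplus x$ applies the same flip to every entry. A *shift* $\xi=(\xi_1,\dots,\xi_m)$ applies its own flip $\xi_t$ to each entry. A vector $f\in[n]^m$ denotes the shift that flips coordinate $f_t$ in entry $t$. An object is *invariant* if it is unchanged when a separate coordinate permutation is applied to each of the $m$ entries.

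A *list weight of log-size* $\Lambda\ge0$ is a function $s:\mathcal Z^m\to[0,1]$ with $\sum_x s(y\oplus x)\le e^\Lambda$ for all $y$. For any estimator, $s(y)=\mathbb P(\hat\sigma=\sigma\mid Y=y)$ has log-size zero, because
$$\sum_x s(y\oplus x)=2^{-n}\sum_{x'}\sum_{\sigma}\mathbb P\big(\hat\sigma(y\oplus x')=\sigma\big)=1.\tag{1}$$

### 2.2 Coverage and Total Information Together

A sample can cover every coordinate while a shifted copy of it leaves many uncovered. If the shift is cheap to undo, the original sample cannot identify the target either. The next definition records the two costs.

**Definition 2.1 (Certificate).** Let $q$ be an invariant sub-probability measure on $\mathcal Z^m$, and let $a,a',B\ge0$. An *$(a,a',B)$-certificate* for $q$ consists of an invariant measure $\omega$ on triples $(Y,\xi,F)$ with $Y$-marginal $q$, a probability measure $\mu$ on $\mathcal Z^m$, and a probability measure $\nu$ on shifts. Here $\xi$ is a shift and $F\in[n]^m$. With $U=Y\oplus\xi$ and $V=U\oplus F$, we require for all $u,f,\zeta$ that
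$$\omega\{U=u,F=f\}\le n^{-m}\min\{e^{a}\mu(u),\,e^{a'}\mu(u\oplus f)\},\tag{2}$$
$$\max\big(\omega\{U=u,\xi=\zeta\},\ \omega\{V=u,\xi\oplus F=\zeta\}\big)\le e^{B}\mu(u)\nu(\zeta).\tag{3}$$

Condition (2) limits the coverage of the shifted sample. Condition (3) limits the total information needed to undo the shift.

**Theorem 2.2 (Joint necessity).** *Let $n\ge2$, suppose $q$ has an $(a,a',B)$-certificate, and put $M=e^{\max(a,a')}$. Every list weight $s$ of log-size $\Lambda$ satisfies*
$$\sum_y q(y)s(y)\le\frac1n+\sqrt{\frac M{n-1}}+\frac Mn\cdot\frac{B+\Lambda+3\ln n}{\ln 2}.$$

The proof is in App. C.1. One should read $n/M$ as the number of coordinates the shifted sample leaves uncovered. Recovery fails when this number is much larger than $B+\ln n$.

## 3 The Learning Boundary of a Symmetric Channel

### 3.1 Evidence Against a Sphere

Identify subsets of $[n]$ with flips. Put $N_r=\binom nr$ and $\ell_r=\ln N_r$. For $p(z)>0$ and $y\in\mathcal Z^m$, define
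$$X_r(z)=-\ln\Big(\frac1{N_r}\sum_{|A|=r}\sqrt{\frac{p(z\oplus A)}{p(z)}}\Big)\in(-\infty,\infty],\qquad S_r(y)=\sum_{t=1}^mX_r(y_t).$$
The function $S_r$ is invariant, and $S_r(Y)$ is a random walk in $m$. Set
$$\rho_m=\min_{1\le r\le 3n/5}\frac{S_r(Y)}{\ell_r},\qquad T=\min\{m\ge1:\mathbb P(\rho_m\ge1)\ge1/2\}.$$
Finally, let $d_r=1-\sum_z\sqrt{p(z)p(z\oplus A)}$ for $|A|=r$, and $d_{\min}=\min_{1\le r\le n}d_r$. Telling apart the hardest pair of targets takes order $1/d_{\min}$ observations.

### 3.2 The Boundary up to Universal Constants

**Theorem 3.1 (Learning boundary).**

*(a) For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $n_\varepsilon$ such that, for $n\ge n_\varepsilon$, every symmetric channel, every $m$, and every estimator,*
$$\mathbb P(\hat\sigma=\sigma,\ \rho_m\le c_\varepsilon)\le\varepsilon.$$

*(b) There are universal constants $c,C,n_0>0$ such that, for $n\ge n_0$, every symmetric channel satisfies*
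$$c\Big(T+\frac1{d_{\min}}\Big)\le m_{\rm rec}\le C\Big(T+\frac1{d_{\min}}\Big).$$

The proof is in App. C.6. Part (a) is a statement about the realized sample, and the deficient distance may vary from one sample to another. It needs no concentration and no bound on likelihood ratios. It is derived from Thm. 2.2. Thus the joint principle and the two-point bound account, up to a constant factor in the sample size, for every failure of exact recovery in a symmetric channel.

### 3.3 The Sharp Boundary

To obtain a single-letter formula, we cap the evidence slightly below the amount that would exclude a whole sphere at once. For $1\le r<n$, let
$$h_r=\frac{\ell_r}{(\ln\ell_r)^2},\qquad J_r=\mathbb E_p\min\{X_r,h_r\},\qquad m_r=\frac{\ell_r}{J_r}.$$
Let $\bar p=2^{-n}\sum_\sigma P_\sigma$ and $K=\max_{z:\,p(z)>0} p(z)/\bar p(z)$, so that one observation carries at most $\ln K$ nats. For a sequence of channels, call a sample size $m=m(n)$ *mild* if $\ln(Km)\le n^{o(1)}$. Mildness places no restriction on arity.

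**Theorem 3.2 (Sharp constant).** *Fix $\varepsilon\in(0,1)$ and a sequence of symmetric channels.*

*(a) With probability $1-o(1)$, the target is strictly more likely than every alternative whose distance $r<n$ satisfies $m\ge(1+\varepsilon)m_r$.*

*(b) Let $r=o(n)$ and $m\le(1-\varepsilon)m_r$. If $m$ is mild, or if $m\,\mathbb P(X_r>h_r)\to0$, then $\mathrm{Succ}(m)\to0$.*

The proof is in App. C.8. The second alternative in (b) allows observations of any size, provided the cap is unlikely to be reached.

Almost exact recovery means estimating $\sigma$ within distance $o(n)$. Call $m$ *sufficient* for a task if, for every fixed $\varepsilon>0$, the task can be done with probability tending to one from $\lceil(1+\varepsilon)m\rceil$ observations.

**Corollary 3.3 (Single-letter boundary).**

*(a) If $m_{\rm rec}$ is mild, then for large $n$ it is within universal constant factors of $\max_{r\le3n/5}m_r+1/d_{\min}$.*

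*(b) Suppose $m_\star=\max_{r<n}m_r$ is mild, equals $(1+o(1))m_r$ for some $r=o(n)$, and satisfies $m_\star d_n\to\infty$. Then for every fixed $\varepsilon>0$,*
$$\mathrm{Succ}(m)\to0\ \text{ if }m\le(1-\varepsilon)m_\star,\qquad \mathrm{Succ}(m)\to1\ \text{ if }m\ge(1+\varepsilon)m_\star.$$

*(c) A mild $m\to\infty$ is sufficient for exact recovery if and only if it is sufficient for almost exact recovery and $\limsup m_r/m\le1$ for every sequence $r=o(n)$.*

The proof is in App. C.9. The condition on $d_n$ only separates $\sigma$ from its complement. Part (c) is the general form of the familiar rule that exact recovery is almost exact recovery plus single-flip tests. At unbounded arity, all sublinear distances must be tested.

### 3.4 From Missing Evidence to a Certificate

Both converses rest on one lemma. For an invariant probability measure $q$ on $\mathcal Z^m$, put
$$D_r(q)=2\,\mathbb E_qS_r+\mathrm{KL}(q\,\|\,p^{\otimes m}),$$
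with value $\infty$ unless $p^{\otimes m}>0$ and $S_r<\infty$ on the support of $q$.

**Lemma 3.4 (Path lemma).** *There is a universal constant $C_0$ with the following property. Let $n\ge100$, $1\le r\le3n/5$, and $D_r(q)\le D<\infty$. Then there is an invariant random triple $(Y,\xi,F)$ with $Y\sim q$ such that $U=Y\oplus\xi$ and $V=U\oplus F$ satisfy*
$$I(F;U)+I(F;V)\le\kappa\,\frac Dr,\qquad I(\xi;U)+I(\xi\oplus F;V)\le C_0D.$$
*Here $\kappa\le C_0$, and $\kappa=(1-2r/n)^{-2}$ when $r\le n/4$.*

The proof, in App. C.3, draws for each observation an alternative at distance $r$ with weight equal to the square root of its likelihood. The square root makes the forward and backward information of this choice add up to at most $D$. We walk to the alternative one coordinate at a time, and the chain rule gives a step that costs about $D/r$. That step is $F$, and the earlier steps form $\xi$.

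Suppose the evidence is $(1-\varepsilon)\ell_r$ and $r=o(n)$. Once the two directions are balanced, the shifted sample leaves about $r(n/r)^{\varepsilon}$ coordinates uncovered. Undoing the shift costs only $O(r\ln(n/r))$ nats, so Thm. 2.2 applies.

## 4 Exact-Recovery Regimes Across Channels

Tab. 1 applies the results to four channels. The first three boundaries appear in Anonymous (2026), where they are obtained by different arguments.

**Table 1:** Boundaries computed from the evidence (App. C.10). The parameters $k$, $\eta\in(0,\frac12)$ and $\beta$ are fixed, and $a_\eta=1-2\sqrt{\eta(1-\eta)}$.

| Channel | Binding distance | Boundary |
|---|---|---|
| Planted $k$-SAT | $1$ | $(1+o(1))\frac{2^k-1}{k}\,n\ln n$ |
| Indexing with noise $\eta$ | $1$ | $(1+o(1))\,n\ln n/a_\eta$ |
| Erasure with reveal probability $\delta$ | all at once | $\Theta(1/\delta)$ |
| Indexing with rare parity checks | $n^{\beta+o(1)}$ | $(1-\beta+o(1))\,n\ln n$ |

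The erasure row shows why the logarithm in $X_r$ is taken before averaging over observations. The Hellinger union bound averages first, and for $\delta\le1/2$ it asks for order $n/\delta$ observations. The last row shows why the two principles must be joined.

**Proposition 4.1 (The separate principles are incomplete).** *Fix $\beta\in(0,1)$. With probability $n^{\beta-1}$, an observation reveals a uniform subset of $[n]$ and the parity of $\sigma$ on it. Otherwise it reveals a uniform index $i$ and $\sigma_i$. Exact recovery has a sharp threshold at $(1-\beta)n\ln n$. Yet at $m=2n$, every single flip is excluded with probability $1-o(1)$, and $m\,I(\sigma;Z_1)\ge H(\sigma)$ under every prior when $n$ is large.*

The mechanism is that of the precode in a Raptor code (Shokrollahi, 2006). The parity checks can resolve about $n^\beta$ coordinates, and coverage has to remove the rest.

## 5 Conclusion

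For a symmetric channel, the learning boundary is reached when the evidence against each Hamming sphere matches the logarithm of its size. Apart from the two-point bound, this holds up to universal constants without any further assumption. At sublinear distances and mild sample sizes it holds with constant one. Total information and coverage explain the boundary once they are charged against each other. Limitations are discussed in App. D.

## A Related Work

**Planted constraint satisfaction.** The question and the division into total information and coverage come from Anonymous (2026). Its window law for planted $k$-SAT refines the threshold of Motoki & Uehara (1999), and for that model it is more precise than our results. Marcussen et al. (2026) find a related logarithmic gap above the counting bound when constraints are queried.

**Sharp exact recovery.** Single-vertex tests determine the threshold in block models (Abbe & Sandon, 2015; Mossel et al., 2016). Ahn et al. (2019) obtain sharp thresholds for parity and homogeneity measurements of fixed arity, and the order for parities of growing arity. Kim & Chung (2021) treat mixtures of parities of bounded arity. These analyses use the form of the measurement, whereas ours uses only its symmetry.

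**General observation models.** Two-hypothesis sample complexity is understood up to constants (Pensia et al., 2024). For sparse support recovery, Aksoylar et al. (2017) and Scarlett & Cevher (2017) give bounds that maximize over the number of wrong indices, and our formula has the same shape. Their converses reveal part of the target and bound the mutual information about the rest. Prop. 4.1 shows that on the cube, Fano's single-letter bound can lose a factor $\ln n$ under every prior.

**Information-theoretic tools.** The achievability argument is a conditional Bhattacharyya bound in the tradition of Gallager (1965), and we claim no novelty for it. Thm. 2.2 uses the variance bound for Latin hypercube sampling (Owen, 1997), which we reprove. The last step of Lem. C.1 is a standard tensorization argument (Beigi & Gohari, 2015). The new ingredients are the certificate, the path lemma, and the balancing of directions that gives the sharp constant.

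## B Notation and Conventions

Logarithms are natural unless a base is shown, and $\ln_+=\max(\ln,0)$. We abbreviate $\sum_yq(y)s(y)$ to $q(s)$. For $1\le r<n$ we use
$$\max\{\ln n,\ \min(r,n-r)\ln2\}\le\ell_r\le r\ln(en/r).$$
For fixed $\varepsilon>0$ we have $\sum_{1\le r<n}N_r^{-\varepsilon}\to0$. Indeed, the boundedly many terms with $\min(r,n-r)<2/\varepsilon$ tend to zero, and every other term is $O(n^{-2})$.

We use two classical inequalities without proof.

- *Edge isoperimetry* (Hart, 1976). A nonempty set $E\subseteq\{0,1\}^n$ contains at most $|E|\log_2|E|$ ordered pairs at distance one.
- *Maclaurin's inequality.* If $g\ge0$ has mean one on a finite set, then $\prod_{x\in P}g(x)$ has mean at most one over uniform subsets $P$ of any fixed size.

## C Proofs

### C.1 Proof of Theorem 2.2 (Joint Necessity)

*Proof. Undoing the shift.* Put $\bar s(u)=\sum_\zeta\nu(\zeta)s(u\oplus\zeta)$ and $\mathcal L=\{u:\bar s(u)\ge e^{-B}/n\}$. Shifts commute, so $\bar s$ is a list weight of log-size $\Lambda$. Hence, for every $u$,
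$$|\{x:u\oplus x\in\mathcal L\}|\le ne^{B+\Lambda}.\tag{4}$$
Since $Y=U\oplus\xi$, condition (3) gives
$$q(s)\le\omega\{U\in\mathcal L\}+\sum_{u\notin\mathcal L}e^B\mu(u)\bar s(u)\le\omega\{U\in\mathcal L\}+\frac1n.\tag{5}$$

*Aligning the flips.* Define $w(u,f)=n^m\omega\{U=u,F=f\}$ and
$$\bar w(u)=n^{-m}\sum_fw(u,f)=\omega\{U=u\},\qquad w_\Delta(u)=\frac1n\sum_{i=1}^nw\big(u,(i,\dots,i)\big).$$
Let $\pi=(\pi_1,\dots,\pi_m)$ consist of independent uniform permutations. By invariance, $w_\Delta(\pi u)=n^{-1}\sum_iw(u,f^{(i)})$ with $f^{(i)}=(\pi_t^{-1}i)_t$.

Each $f^{(i)}$ is uniform on $[n]^m$. For $i\ne j$, the transition matrix from $f^{(i)}$ to $f^{(j)}$ is the $m$th tensor power of a symmetric matrix with eigenvalues $1$ and $-1/(n-1)$. Its eigenvalues on functions of mean zero are therefore at most $(n-1)^{-2}$. Using $w(u,f)\le M\mu(u)$, we get
$$\mathbb E_\pi\big(w_\Delta(\pi u)-\bar w(u)\big)^2\le\Big(\frac1n+\frac1{n(n-1)}\Big)\operatorname{Var}_fw(u,f)\le\frac{M\mu(u)\bar w(u)}{n-1}.$$
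Each $\pi$ permutes $\mathcal Z^m$ and preserves $\bar w$. By Cauchy–Schwarz,
$$\sum_u|w_\Delta(u)-\bar w(u)|\le\sum_u\sqrt{\frac{M\mu(u)\bar w(u)}{n-1}}\le\sqrt{\frac M{n-1}}.\tag{6}$$

*Isoperimetry.* Fix $u$, and let $E$ consist of the set in (4) and its neighbours. Then $|E|\le2^L$ with $L=(B+\Lambda+3\ln n)/\ln2$. Apply edge isoperimetry to $\{x\in E:\mu(u\oplus x)>\lambda\}$ and integrate over $\lambda>0$. This gives
$$\sum_{x:\,u\oplus x\in\mathcal L}\ \sum_{i=1}^n\min\{\mu(u\oplus x),\mu(u\oplus x\oplus e_i)\}\le L\sum_x\mu(u\oplus x).$$
Sum over $u$ and divide by $2^n$. With (2), we obtain
$$\sum_{u\in\mathcal L}w_\Delta(u)\le\frac Mn\sum_{u\in\mathcal L}\sum_i\min\{\mu(u),\mu(u\oplus e_i)\}\le\frac{ML}n.$$
Together with (5) and (6), this proves the theorem. □

### C.2 Sampling Without Replacement (Lemma C.1)

A step of the path avoids the coordinates used in the other steps. This lemma bounds the cost of forgetting those coordinates.

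**Lemma C.1.** *Let $(P_t,G_t)_{t\le m}$ be independent pairs. Suppose $P_t$ is a uniform $l$-tuple of distinct elements of a set of size $N>l$, and $G_t$ is uniform among the remaining elements. For every finite random variable $W$,*
$$I(G;W)\le I(G;W\mid P)+\frac{l\,I(G;W)+I(P;W)}{N-l}.$$

*Proof.* The case $l=0$ is trivial. Let $l\ge1$ and $\theta=l/(N-l)$, and first take $m=1$. Condition on $W=w$, and let $\mathsf E$ denote the uniform average on the ground set. Let $f$ be the density of $G$, and put $g(x)=(N/l)\,\mathbb P(x\in P\mid W=w)$. Both have mean one.

A point drawn uniformly outside $P$ has density $\lambda=1+\theta(1-g)$. By convexity of relative entropy, the average over $w$ of $\mathsf Ef\ln(f/\lambda)$ is at most $I(G;W\mid P)$. Also
$$\mathsf Ef\ln f\le\mathsf Ef\ln(f/\lambda)+\theta\,\mathsf Ef(1-g).$$
We have the pointwise inequalities
$$f(1-g)\le f\ln f-f+e^{1-g},\qquad e^{1-g}-2+g\le g\ln g-g+1.$$
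The first is Young's inequality. In the second, both sides vanish to first order at $g=1$, and their second derivatives satisfy $e^{1-g}\le1/g$. Hence $\mathsf Ef(1-g)\le\mathsf Ef\ln f+\mathsf Eg\ln g$.

The variational formula for relative entropy and Maclaurin's inequality give
$$l\,\mathsf Eg\ln g=\mathbb E\Big[\sum_{x\in P}\ln g(x)\,\Big|\,W=w\Big]\le\mathrm{KL}\big(\mathrm{law}(P\mid W=w)\,\|\,\mathrm{law}(P)\big).$$
Averaging over $w$ proves the case $m=1$.

In general the claim is equivalent to
$$(1-\theta)I(G;W)+\Big(1-\frac1{N-l}\Big)I(P;W)\le I(G,P;W),$$
which is immediate if $\theta>1$. Otherwise both coefficients are nonnegative. Put $W_t=(W,G_{<t},P_{<t})$. Independence and the chain rule give $I(G,P;W)=\sum_tI(G_t,P_t;W_t)$, while $I(G;W)\le\sum_tI(G_t;W_t)$ and $I(P;W)\le\sum_tI(P_t;W_t)$. Summing the case $m=1$ over $t$ finishes the proof. □

### C.3 Proof of Lemma 3.4 (Path Lemma)

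*Proof. Step 1: the path.* Draw $Y^0\sim q$. Given $Y^0=y$, choose independently for each $t$ an ordered $r$-tuple of distinct coordinates, with probability proportional to $\sqrt{p(y_t\oplus A)}$, where $A$ is the underlying set. Let $F_j\in[n]^m$ collect the $j$th entries, and put $Y^j=Y^{j-1}\oplus F_j$. The joint law is invariant, so the $m$ tuples are marginally independent and uniform.

Write $\mathbf p=p^{\otimes m}$ and $R=\mathbb E\ln[\mathbf p(Y^r)/\mathbf p(Y^0)]$. Given $Y^0$, the density of $F_{1:r}$ relative to its marginal is $e^{S_r(Y^0)}\sqrt{\mathbf p(Y^r)/\mathbf p(Y^0)}$. Therefore
$$I(F_{1:r};Y^0)=\mathbb E_qS_r+R/2.$$
The two endpoints determine each other given $F_{1:r}$, so
$$I(F_{1:r};Y^r)-I(F_{1:r};Y^0)=H(Y^r)-H(Y^0)\le-R+\mathrm{KL}(q\|\mathbf p).$$
Here we used $H(Y^r)\le-\mathbb E\ln\mathbf p(Y^r)$. The terms in $R$ cancel, and
$$I(F_{1:r};Y^0)+I(F_{1:r};Y^r)\le D.\tag{7}$$
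Put $\alpha_j=I(F_j;Y^0\mid F_{1:j-1})$ and $\beta_j=I(F_j;Y^r\mid F_{j+1:r})$. By the chain rule, $\sum_j(\alpha_j+\beta_j)\le D$.

*Step 2: interior points.* Let $\Phi_j=I(F_{1:r};Y^j)$, and for $k>j$ let $\psi_k=I(F_k;Y^j\mid F_{j+1:k-1})$. Given $F_{j+1:r}$, the variables $Y^j$ and $Y^r$ determine each other, so
$$\Phi_j=\sum_{k>j}\psi_k+\sum_{k\le j}\beta_k.$$
Apply Lem. C.1 conditionally on $F_{j+1:k-1}$, with $G=F_k$, $P=F_{1:j}$ and $W=Y^j$. Then $l=j$ and $N-l=n-k+1$. Since $I(F_k;Y^j\mid F_{1:k-1})=\alpha_k$ and $I(F_{1:j};Y^j\mid F_{j+1:k-1})\le\Phi_j$,
$$\psi_k\le\alpha_k+\frac{j\psi_k+\Phi_j}{n-k+1}.$$
Summing over $k$ and using $\sum_k\psi_k\le\Phi_j$ gives
$$\Phi_j\le D+\theta_j\Phi_j,\qquad\theta_j=\frac j{n-r}+\sum_{k=j+1}^r\frac1{n-k+1}.\tag{8}$$

*Step 3: one cheap step, for $r\le n/4$.* Since $\theta_j\le r/(n-r)$, every $\Phi_j$ is at most $D(n-r)/(n-2r)\le3D/2$. Choose $j$ with $\alpha_j+\beta_j\le D/r$, and set
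$$Y=Y^0,\qquad\xi=F_1\oplus\dots\oplus F_{j-1},\qquad F=F_j.$$
Then $U=Y^{j-1}$ and $V=Y^j$, so $I(\xi;U)+I(\xi\oplus F;V)\le\Phi_{j-1}+\Phi_j\le3D$.

Apply Lem. C.1 to $G=F_j$ twice, with $(P,W)=(F_{1:j-1},U)$ and with $(P,W)=(F_{j+1:r},V)$. The sum $Q=I(F;U)+I(F;V)$ satisfies
$$Q\le\alpha_j+\beta_j+\frac{rQ+\Phi_{j-1}+\Phi_j}{n-r}\le\frac Dr+\frac{rQ}{n-r}+\frac{2D}{n-2r}.$$
Hence $Q\le\frac Dr\cdot\frac{n(n-r)}{(n-2r)^2}\le(1-2r/n)^{-2}D/r$.

*Step 4: the range $n/4<r\le3n/5$.* Let $r'=\lfloor n/50\rfloor$. Then $\theta_{r'}\le\frac1{20}+\ln\frac52<0.97$, so (8) gives $\Phi_{r'}\le34D$. The first $r'$ steps therefore satisfy (7) with $r'$ and $35D$ in place of $r$ and $D$. Steps 2 and 3 used only (7), invariance, and the relation $Y^j=Y^{j-1}\oplus F_j$, so they apply to this shorter path. Since $r/r'\le60$, the lemma holds with $C_0=8400$. □

### C.4 Certificates from the Path (Lemma C.2)

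**Lemma C.2.** *In the setting of Lem. 3.4, put $A=\kappa D/r+4$ and $B=C_0D+5$, and let $\gamma\in(0,1)$.*

*(a) Some invariant $q'\le q$ of mass at least $1-2\gamma$ has an $(A/\gamma,A/\gamma,B/\gamma)$-certificate.*

*(b) Some invariant $q'\le q$ of mass at least $\gamma^2/16$ has an $(a,a',4B/\gamma)$-certificate with $a+a'=(1+2\gamma)A$.*

*Proof.* Take the triple of Lem. 3.4. Let $\mu$ be the average of the laws of $U$ and $V$, and $\nu$ the average of the laws of $\xi$ and $\xi'=\xi\oplus F$. Writing $\mathsf p$ for joint mass functions, define the invariant random variables
$$b=\ln_+\frac{n^m\mathsf p_{U,F}(U,F)}{\mu(U)},\qquad b'=\ln_+\frac{n^m\mathsf p_{V,F}(V,F)}{\mu(V)},$$
$$g=\ln_+\frac{\mathsf p_{U,\xi}(U,\xi)}{\mu(U)\nu(\xi)}+\ln_+\frac{\mathsf p_{V,\xi'}(V,\xi')}{\mu(V)\nu(\xi')}.$$
Any two probability measures satisfy $\mathbb E_P\ln_+(P/Q)\le\mathrm{KL}(P\|Q)+1$. The vector $F$ is uniform, and replacing a marginal by $\mu$ or $\nu$ costs at most $\ln2$. Thus $\mathbb E(b+b')\le A$ and $\mathbb Eg\le B$.

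Since $\mathsf p_{U,F}(U,F)=\mathsf p_{V,F}(V,F)$, restricting the law of the triple to $\{b\le a,\ b'\le a',\ g\le B'\}$ gives an $(a,a',B')$-certificate for the $Y$-marginal of the restriction. Part (a) follows from Markov's inequality.

For (b), Markov's inequality shows that $\{b+b'\le(1+\gamma)A,\ g\le4B/\gamma\}$ has probability at least $\gamma/(1+\gamma)-\gamma/4\ge\gamma/4$. On this event $\lceil b/(\gamma A)\rceil$ takes at most $4/\gamma$ values, so one value $i$ carries probability at least $\gamma^2/16$. Take $a=i\gamma A$ and $a'=(1+2\gamma)A-a$. On that part of the event, $b\le a\le b+\gamma A$, and hence $0\le b'\le a'$. □

### C.5 Two Converse Lemmas

**Lemma C.3 (Any distance).** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $n$, uniformly over channels and $m$. If $1\le r\le3n/5$ and $D_r(q)\le c\ell_r$, then $q(s)\le\varepsilon$ for every list weight of log-size at most $n^{1/4}$.*

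*Proof.* Use Lem. C.2(a) with $\gamma=\varepsilon/4$ and $D=c\ell_r$, where $c\le\gamma/(2C_0)$. Then $M=e^{A/\gamma}\le e^{4/\gamma}(en/r)^{1/2}$. Hence $M/n=O_\varepsilon(n^{-1/2})$ and
$$M\ell_r/n=O_\varepsilon\big((r/n)^{1/2}\ln(en/r)\big)=O_\varepsilon(1).$$
Thm. 2.2 gives $q(s)\le\varepsilon/2+O_\varepsilon(c+n^{-1/4})$. Take $c$ small and $n$ large. □

The path lemma controls $a+a'$, whereas Thm. 2.2 depends on $\max(a,a')$. To avoid losing a factor two, we split the sample into batches and choose a direction in each.

**Lemma C.4 (Sublinear distances).** *Fix $k\ge1$ and $\varepsilon\in(0,1)$, and let $r=o(n)$. Let $q$ be an invariant sub-probability measure on $\mathcal Z^{m_0}$. Suppose that, on its support, $p^{\otimes m_0}>0$ and*
$$2S_r+\ln\frac q{p^{\otimes m_0}}\le\frac{2(1-\varepsilon)\ell_r}{k+1}.$$
*Then $q^{\otimes k}(s)\to0$, uniformly over list weights on $\mathcal Z^{km_0}$ of log-size at most $n^{\varepsilon/4}$.*

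*Proof. Decomposing one batch.* Fix $\delta\in(0,1)$, and put $\gamma=\varepsilon/8$ and $D=2(1-\varepsilon)\ell_r/(k+1)+\ln(1/\delta)$. Let $A$ and $B$ be as in Lem. C.2.

If an invariant $q'\le q$ has mass $z\ge\delta$, then $D_r(q'/z)\le D$. Apply Lem. C.2(b) to $q'/z$ and multiply by $z$, which preserves (2) and (3). This removes from $q'$ a certified piece of mass at least $\delta\gamma^2/16$. Repeating, we write $q$ as a remainder of mass less than $\delta$ plus at most $L=16/(\delta\gamma^2)$ pieces. Each piece has an $(a,a',4B/\gamma)$-certificate with $a+a'=\Delta:=(1+2\gamma)A$.

*Balancing $k$ batches.* Replacing $(Y,\xi,F)$ by $(Y,\xi\oplus F,F)$ exchanges $a$ and $a'$ in a certificate. A product of certificates is a certificate for the product measure, and the parameters add. Given $k$ pieces, orient them one at a time so that the running sum of $a-a'$ stays in $[-\Delta,\Delta]$.

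Write $v=n/r\to\infty$. Since $\kappa\to1$, the product of the pieces has, for large $n$, a certificate with
$$\ln M\le\frac{k+1}2\Delta\le(1+2\gamma)\kappa(1-\varepsilon)\ln(ev)+O(1)\le(1-\varepsilon/2)\ln v.$$
Thus $M/n\le v^{-\varepsilon/2}/r$. The third parameter and $\ln n$ are both $O(r\ln v)$, and $n^{\varepsilon/4}\le rv^{\varepsilon/4}$. Thm. 2.2 bounds the integral of $s$ against the product by $O(v^{-\varepsilon/4})$.

Summing over products gives $q^{\otimes k}(s)\le k\delta+O(L^kv^{-\varepsilon/4})$, with constants depending only on $k,\varepsilon,\delta$. Let $n\to\infty$ and then $\delta\to0$. □

### C.6 Proof of Theorem 3.1 (Learning Boundary)

*Proof. (a)* Take $c$ from Lem. C.3 at level $\varepsilon/2$, and put $c_\varepsilon=c/3$. Partition $\{\rho_m\le c_\varepsilon\}$ into invariant events $E_r$, according to the least $r$ with $S_r\le c_\varepsilon\ell_r$. The events with $\mathbb P(E_r)<N_r^{-c_\varepsilon}$ have total probability at most $\varepsilon/2$ for large $n$.

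For any other $r$, the law $q$ of $Y$ given $E_r$ satisfies
$$D_r(q)\le2c_\varepsilon\ell_r+\ln\frac1{\mathbb P(E_r)}\le c\ell_r.$$
By (1) and Lem. C.3, $\mathbb P(\hat\sigma=\sigma\mid E_r)\le\varepsilon/2$. Summing over $r$ proves (a).

*(b) First moment.* Let $\mathcal B_r$ be the event that some alternative at distance $r$ is at least as likely as $\sigma$. Apply independent uniform permutations $\pi_t$ to the entries of $Y$, which changes neither its law nor $S_r$. Given $Y$, for each $A$ of size $r$,
$$\mathbb E_\pi\prod_t\sqrt{p(\pi_tY_t\oplus A)/p(Y_t)}=e^{-S_r(Y)}.$$
Markov's inequality and a union bound over $A$ give, for every $\varepsilon>0$,
$$\mathbb P\big(\mathcal B_r,\ S_r\ge(1+\varepsilon)\ell_r\big)\le N_r^{-\varepsilon}.\tag{9}$$

*Amplification.* For every $a>0$ there is an integer $k$ such that, for large $n$,
$$\mathbb P(\rho_m\ge a)\ge1/2\quad\Longrightarrow\quad\mathbb P(\rho_{km}\ge2)\ge0.9.\tag{10}$$
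Indeed, $\rho_{km}$ is at least the sum of the values of $\rho$ on $k$ disjoint batches of size $m$. Choose $k\ge12/a$ so large that, with probability at least $0.95$, at least $k/4$ batches have value at least $a$. Since $\mathbb Ee^{-S_r}=(1-d_r)^m\le1$, the probability that some batch has value below $-1/k$ is at most $k\sum_rN_r^{-1/k}\to0$. Outside these exceptions, the sum is at least $ka/4-1\ge2$.

*Lower bound.* At $m=m_{\rm rec}$, part (a) gives $\mathbb P(\rho_m>c_{1/4})\ge1/2$. By (10), $T=O(m_{\rm rec})$. A minimax estimator succeeds with probability at least $3/4$ on every target, so any two sample laws have total variation distance at least $1/2$. This forces $(1-d_{\min})^m\le\sqrt3/2$, and hence $m_{\rm rec}\ge1/(8d_{\min})$.

*Upper bound.* Take $kT$ observations, with $k$ from (10) at $a=1$. List the candidates that are strictly more likely than every other candidate within distance $3n/5$. By (9) and (10), the list contains $\sigma$ with probability at least $0.9-o(1)$.

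Distinct members of the list are more than $3n/5$ apart. As unit vectors in $\{\pm n^{-1/2}\}^n$, they have inner products below $-1/5$. The squared norm of their sum is nonnegative, so there are at most five of them. Maximum likelihood within the list, on $\lceil5/d_{\min}\rceil$ fresh observations, adds error at most $4e^{-5}$. The total success exceeds $3/4$ for large $n$. □

### C.7 Capped Evidence (Lemmas C.5 and C.6)

Throughout, $n$ is large enough that $h_r\ge2$ for all $1\le r<n$. Write $\tilde X=\min\{X_r,h_r\}$ and $w=\mathbb P_p(X_r>h_r)$.

**Lemma C.5.** *Under $p$, we have $J_r\ge d_r$, $w\le2J_r/h_r$, and $\mathbb E\tilde X^2\le8h_rJ_r$. For $0<\lambda\le1$,*
$$\mathbb Ee^{-\lambda\tilde X}\le\exp\big(-\lambda J_r(1-5\lambda h_r)\big).$$

*Proof.* Put $\varphi=e^{-X_r}$. Then $\mathbb E\varphi=1-d_r$, and $\mathbb E\varphi^2\le1$ by Jensen's inequality. Hence $\mathbb E(1-\varphi)^2\le2d_r$.

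The variable $G=\tilde X-(1-\varphi)$ is nonnegative, and $J_r=d_r+\mathbb EG$. When $X_r>h_r$, we have $G\ge h_r-1\ge h_r/2$. This proves the first two claims.

If $\varphi\ge1/2$, then $|\tilde X|\le2|1-\varphi|$. Otherwise $0\le\tilde X\le h_r$ and $\tilde X\le1+G\le4(1-\varphi)^2+G$. In both cases $\tilde X^2\le h_r(4(1-\varphi)^2+G)$, which gives the third claim.

Finally, $e^{-\lambda\tilde X}-1+\lambda\tilde X$ is at most $\lambda^2\tilde X^2/2$ when $\tilde X\ge0$. When $\tilde X<0$, its power series is at most $\lambda^2(e^{-\tilde X}-1+\tilde X)=\lambda^2G$. Its mean is therefore at most $5\lambda^2h_rJ_r$. □

The next lemma removes the observations that exceed the cap, at the price of a longer list. Let $p_0$ be $p$ conditioned on $X_r\le h_r$.

**Lemma C.6.** *Suppose $mJ_r\le\ell_r$. Assume either that $mw\to0$, or that $m$ is mild and $m\ge\sqrt n$. Then*
$$\mathbb E_{p_0}X_r\le(1+o(1))J_r,\qquad\mathbb E_{p_0}X_r^2\le(8+o(1))h_rJ_r,\qquad-m\ln(1-w)=o(\ell_r).$$
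*Moreover, $\mathrm{Succ}(m)\le p_0^{\otimes m}(s')+o(1)$ for some list weight $s'$ of log-size at most $n^{o(1)}$.*

*Proof.* Lem. C.5 gives $mw\le2(\ln\ell_r)^2\le2(\ln n)^2$. Under either assumption $w\to0$, and the three estimates follow.

Write $p=(1-w)p_0+wp_1$. Generate $Y\sim p^{\otimes m}$ by drawing $Y^\circ\sim p_0^{\otimes m}$ and resampling from $p_1$ the entries in a set $R$ that contains each index independently with probability $w$. Let $t=0$ under the first assumption and $t=\lceil(\ln n)^3\rceil$ under the second. Then $\mathbb P(|R|>t)\to0$.

Let $s$ be the list weight of the Bayes estimator, and define
$$s'(y)=\mathbb E\big[s(Y)\mathbf 1\{|R|\le t\}\mid Y^\circ=y\big]\in[0,1].$$
The bound on $\mathrm{Succ}(m)$ is immediate. Since $wp_1\le K\bar p$,
$$s'(y)\le\sum_{|R|\le t}K^{|R|}\,\mathbb E_{y'\sim\bar p^{\otimes R}}\,s(y_{R^c},y').$$
The law $\bar p$ is unchanged by flips. By (1), each expectation sums to one over the $2^n$ flips of $y$. Hence $\sum_xs'(y\oplus x)\le(1+Km)^t$. □

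The restriction $m\ge\sqrt n$ is harmless, because
$$\mathrm{Succ}(m)=2^{-n}\sum_z\max_\sigma P_\sigma^{\otimes m}(z)\le2^{-n}K^m,\tag{11}$$
and this tends to zero for mild $m<\sqrt n$.

### C.8 Proof of Theorem 3.2 (Sharp Constant)

*Proof. (a)* Suppose $mJ_r\ge(1+\varepsilon)\ell_r$, and take $\lambda=\varepsilon/(20h_r)$. Since $X_r\ge\tilde X$, Lem. C.5 gives
$$\mathbb P\big(S_r<(1+\tfrac\varepsilon4)\ell_r\big)\le\exp\Big(\lambda\ell_r\big[1+\tfrac\varepsilon4-(1+\varepsilon)(1-\tfrac\varepsilon4)\big]\Big)\le\exp\Big(-\frac{\varepsilon^2(\ln\ell_r)^2}{80}\Big).\tag{12}$$
By the lower bounds on $\ell_r$ in App. B and dominated convergence, the sum of the right side over $1\le r<n$ tends to zero. Now apply (9) with $\varepsilon/4$ and sum over $r$.

*(b)* Fix $k\ge2/\varepsilon$ and put $m_0=\lceil m/k\rceil$. It suffices to bound $\mathrm{Succ}(km_0)$. Since $J_r\le h_r=o(\ell_r)$, we have $km_0J_r\le(1-\varepsilon+o(1))\ell_r$. Either side condition passes to $km_0\le km$. By (11), passing to subsequences if necessary, we may assume that Lem. C.6 applies to $km_0$.

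Under $p_0^{\otimes m_0}$, the sum $S_r$ has mean at most $(1-\varepsilon+o(1))\ell_r/k$ and variance $O(h_r\ell_r)=o(\ell_r^2)$. Also $\ln(p_0^{\otimes m_0}/p^{\otimes m_0})=o(\ell_r)$ on its support. Our choice of $k$ gives $(1-\varepsilon)/k<(1-\varepsilon/2)/(k+1)$. By Chebyshev's inequality, the invariant event
$$2S_r+\ln\frac{p_0^{\otimes m_0}}{p^{\otimes m_0}}\le\frac{2(1-\varepsilon/2)\ell_r}{k+1}$$
has probability $1-o(1)$. Let $q$ be the restriction of $p_0^{\otimes m_0}$ to this event. Lem. C.6 gives $\mathrm{Succ}(km_0)\le q^{\otimes k}(s')+o(1)$. This tends to zero by Lem. C.4, applied with $\varepsilon/2$. □

### C.9 Proof of Corollary 3.3 (Single-Letter Boundary)

*Proof. (a)* By (12), $T\le\lceil2\max_{r\le3n/5}m_r\rceil$ for large $n$. Thm. 3.1 then gives the upper bound, and also the lower bound of order $1/d_{\min}$.

Take $c\le1$ from Lem. C.3 at level $1/2$, and put $m=m_{\rm rec}$. By (11), $m\ge\sqrt n$ for large $n$. Suppose that $mJ_r\le c\ell_r/3$ for some $r\le3n/5$ along a subsequence. Lem. C.6 gives $D_r(p_0^{\otimes m})\le c\ell_r$ for large $n$. Lems. C.3 and C.6 then give $\mathrm{Succ}(m)\le1/2+o(1)$, a contradiction.

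*(b)* The lower side is Thm. 3.2(b), applied with $\varepsilon/2$. On the upper side, Thm. 3.2(a) excludes all distances below $n$. The complement of $\sigma$ is at least as likely as $\sigma$ with probability at most $(1-d_n)^m\to0$.

*(c)* Exact recovery implies almost exact recovery. If $\limsup m_r/m>1$ for some $r=o(n)$, then $\lceil(1+\varepsilon)m\rceil\le(1-\varepsilon)m_r$ along a subsequence for some $\varepsilon>0$. Thm. 3.2(b) then rules out exact recovery.

Conversely, fix $\varepsilon\in(0,1)$ and take $\lceil(1+\varepsilon)m\rceil$ observations. Let $\tilde\sigma$ lie within distance $R=o(n)$ of $\sigma$ with probability $1-o(1)$, where $R\ge1$. Output the most likely candidate within distance $R$ of $\tilde\sigma$. When this ball contains $\sigma$, all its points are within distance $2R$ of $\sigma$. By assumption $\max_{r\le2R}m_r\le(1+o(1))m$. Thm. 3.2(a), applied with $\varepsilon/2$, shows that the output is $\sigma$ with probability $1-o(1)$. □

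### C.10 Proofs for Table 1 and Proposition 4.1

We use $m_r\le\ell_r/d_r$ from Lem. C.5. Except for erasure, all four channels have $K\le2$ and $d_n$ bounded below. For those three, Cor. 3.3(b) applies once the maximum is located.

**Planted $k$-SAT.** Here $X_1=-\ln(1-1/n)$ with probability $k/(2^k-1)$, and $X_1=0$ otherwise. This gives the stated value for $m_1$. Also $(2^k-1)d_r=1-\binom{n-r}k/\binom nk$. This is at least $r/n$, and it equals $(1-o(1))kr/n$ for $r\le n/\ln n$. Hence $m_r\le(1+o(1))m_1$ in that range, and $m_r=O(n\ln\ln n)$ outside it.

**Noisy indexing.** Here $d_r=a_\eta r/n$, so $m_r\le n\ln n/a_\eta$. Since $e^{-X_1}=1+O(1/n)$, we have $J_1=d_1+O(n^{-2})$, and $r=1$ attains the bound asymptotically.

**Erasure.** A revealing observation has $X_r=\infty$ for all $r$, and an erased one has $X_r=0$. Thus $T=\Theta(1/\delta)$ and $d_{\min}=\delta$, and Thm. 3.1 applies.

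*Proof of Proposition 4.1.* Put $\theta=n^{\beta-1}$. Then $d_r=(1-\theta)r/n+\theta/2$. For $r<n^\beta/\ln n$, we have $\ell_r\le n^\beta$, so $m_r\le2n$. For larger $r$,
$$m_r\le\frac{n\ln(en/r)}{1-\theta}\le(1-\beta+o(1))\,n\ln n.$$

For a parity observation, $e^{-X_r}$ is the average of $N_r$ pairwise independent fair bits. By Chebyshev's inequality, it is below $1/4$ with probability at most $4/N_r$. The mean capped evidence of a parity observation is therefore $O(1)$. An index observation has $X_r=-\ln(1-r/n)$. At $r=\lceil n^\beta\ln n\rceil$ we get $J_r=(1+o(1))r/n$, and so $m_r=(1-\beta+o(1))n\ln n$. Cor. 3.3(b) gives the threshold.

After $2n$ observations, the expected number of surviving single flips is at most $n(1-\theta/2)^{2n}\le ne^{-n^\beta}\to0$. Under any prior,
$$I(\sigma;Z_1)\ge\frac{1-\theta}n\sum_iH(\sigma_i)\ge\frac{1-\theta}nH(\sigma).$$
So $2n\,I(\sigma;Z_1)\ge H(\sigma)$ once $\theta\le1/2$. □

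## D Discussion and Limitations

**Limitations.** First, we use both flip and permutation symmetry. The non-uniform scope laws of Anonymous (2026), and its families with sparse targets, lie outside the theorems. Second, when a linear distance binds, we determine the order of the boundary, and Cor. 3.3(c) reduces its constant to that of almost exact recovery, but we do not compute that constant. Constant one should not be expected there. For the binary perceptron, the first moment gives about $1.448n$ (Gardner & Derrida, 1989), while the transition is near $1.249n$ (Barbier et al., 2019). Third, the results do not describe the critical window, and the estimators are not claimed to be efficient.

**Future work.** A version for permutation symmetry alone would cover balanced partitions and sparse supports. A version for growing alphabets would cover planted Model RB. The shape of the critical window at an intermediate binding distance also remains to be determined.
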